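\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\VAR}{{\rm VAR}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\tht}{\theta_\star}
\newcommand{\thnm}{\hat\theta_n^m}
\newcommand{\lan}{\bar\ell_n}
\newcommand{\lanm}{\bar\ell_n^m}
\newcommand{\topr}{\to_{\rm p}}
\newcommand{\tod}{\to_{\rm d}}
\newcommand{\op}{o_{\rm p}}
\newcommand{\Op}{O_{\rm p}}
\newcommand{\ind}{\mathbf{1}}

\title{Asymptotics of Markov chain Monte Carlo maximum likelihood estimators under sharp moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

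\begin{document}
\maketitle

\begin{abstract}
We study maximizers of a likelihood approximated by Markov chain Monte Carlo, when the numbers of observations and of simulations grow at arbitrary rates. Known proofs of asymptotic normality require the approximation to converge uniformly in the covariate, which fails even in Gaussian regression. We replace this requirement by a moment condition on the importance weights and find the smallest order of the moment that suffices. For bounded scores and a reversible geometrically ergodic chain this order is $3/2$, so the weights may have infinite variance. We also find it for unbounded scores and polynomially mixing chains. The limit theorem covers models with intractable norming constants and models with missing data.
\end{abstract}

\section{Introduction}

The likelihood of a statistical model often contains an integral that cannot be evaluated. It may be a norming constant, as in Markov random fields, or an integral over missing data. Monte Carlo maximum likelihood replaces the integral by an importance sampling average and maximizes the resulting function. If the simulated sample is a Markov chain, one speaks of Markov chain Monte Carlo maximum likelihood (MCMCML).

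The first limit theorems for this method \cite{GT,Geyer} keep the data fixed. Joint limits in the number $n$ of observations and the number $m$ of simulations were obtained for independent simulations in \cite{Cappe,SG} (missing data) and in \cite{MNPR} (norming constants with covariates). For Markov chains and models without covariates, such a limit is given in \cite{RC} under a second moment condition on the importance weights. Penalized high-dimensional estimators are studied in \cite{Wei}. Moments of the weights also govern the behaviour of two related procedures, self-normalized importance sampling \cite{Del} and importance weighted variational inference \cite{CDDM}.

The closest work is that of Miasojedow, Niemiro and Rejchel \cite{MNR}. As far as we know, their Theorem 3.2 is the most general result on joint asymptotic normality of MCMCML estimators with covariates or missing data. It assumes that the estimator is consistent, that the chain is reversible and geometrically ergodic, and that the gradient of the weights is square integrable. Most importantly, it assumes that the relative error of the simulated integral tends to zero \emph{uniformly in the covariate}. Conditions of the last kind also appear in \cite{SG,MNPR}. They fail whenever the conditional distribution of the response escapes to infinity with the covariate, because a finite simulated sample cannot follow it.

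In this paper we show that moment conditions can take the place of uniform convergence, and we determine how many moments are needed. Suppose that the score has $q>4$ moments and that the mixing coefficients of the chain decay like $k^{-\gamma}$, where $\gamma\geq1$. Then the critical order of the moment of the weights is
\begin{equation}\label{eq:bstar}
b_\star=1+\Big(1+\frac1\gamma\Big)\frac{1/2+1/q}{1-1/q}.
\end{equation}
If this moment is finite, a consistent estimator exists. It is asymptotically normal if and only if the chain obeys the central limit theorem (CLT) for one particular function. If only the moments of order less than $b_\star$ are finite, even the rate $m^{-1/2}$ may be lost. We also find sharp rates below the threshold. Reversibility is not needed, and our main theorem contains the theorem of \cite{MNR}.

We use the setting and the decomposition of the log-likelihood from \cite{SG,MNR}. The new step is to allow the approximation to fail on a random set of covariates. On this set the simulated score is still a convex combination of individual scores, and $b_\star$ results from balancing the largest of them against the probability of the set.

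Section \ref{sec:models} introduces the models. Section \ref{sec:main} contains the limit theorem (Theorem \ref{thm:main}), the result on its optimality (Theorem \ref{thm:sharp}) and examples. All proofs are in Section \ref{sec:proofs}.

\section{Description of the models}\label{sec:models}

Throughout, $\mX$ and $\mY$ are Borel subsets of Euclidean spaces, $dy$ is a $\sigma$-finite measure on $\mY$, and $\theta$ ranges over an open convex set $\Theta\subset\Rl^d$. The simulated sample $Y^1,\ldots,Y^m$ is independent of the data. It comes from a homogeneous Markov chain with kernel $P$, initial distribution $\nu$ and stationary distribution $\pi(dy)=h(y)dy$, where $h>0$. For a function $F$ on $\mX\times\mY$ we write
\[
A_mF(x)=\frac1m\sum_{k=1}^mF(x,Y^k).
\]

\subsection{Models with intractable constants}

The density of a response $y$ given a covariate $x$ is modelled by
\[
p(y|x,\theta)=\frac{f(y|x,\theta)}{C(x,\theta)},\qquad C(x,\theta)=\int f(y|x,\theta)dy,
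\]
where only $f$ can be computed. We observe i.i.d.\ copies $(Y_1,X_1),\ldots,(Y_n,X_n)$ of a pair $(Y,X)$, whose distribution need not belong to the model. The MCMCML method maximizes
\[
\lanm(\theta)=\frac1n\sum_{i=1}^n\left[\log f(Y_i|X_i,\theta)-\log\frac1m\sum_{k=1}^m\frac{f(Y^k|X_i,\theta)}{h(Y^k)}\right].
\]
Define the importance weights and their average by
\begin{equation}\label{eq:w}
w_\theta(x,y)=\frac{p(y|x,\theta)}{h(y)},\qquad Z_m(x,\theta)=A_mw_\theta(x).
\end{equation}
Then $\lanm=\lan-r_n^m$, where
\begin{equation}\label{eq:dec}
\lan(\theta)=\frac1n\sum_{i=1}^n\log p(Y_i|X_i,\theta),\qquad r_n^m(\theta)=\frac1n\sum_{i=1}^n\log Z_m(X_i,\theta).
\end{equation}

\subsection{Models with missing data}\label{sec:missing}

Here the complete data have a computable density $f(x,y|\theta)$, but only i.i.d.\ variables $X_1,\ldots,X_n$ are observed. The marginal density $f(x|\theta)$ is intractable, and one maximizes
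\[
\frac1n\sum_{i=1}^n\log\frac1m\sum_{k=1}^m\frac{f(X_i,Y^k|\theta)}{h(Y^k)}
=\frac1n\sum_{i=1}^n\log f(X_i|\theta)+r_n^m(\theta).
\]
The term $r_n^m$ is given by \eqref{eq:w} and \eqref{eq:dec} with $p(y|x,\theta)=f(x,y|\theta)/f(x|\theta)$. Thus the simulation error has the same form in both models, up to its sign.

\section{Main results}\label{sec:main}

We formulate the results for intractable constants and return to missing data at the end of the section.

Let $\tht$ maximize $\Ex\log p(Y|X,\theta)$, and let $U\subset\Theta$ be a compact convex neighbourhood of $\tht$. Denote the distribution of $X$ by $G$ and put $\mu=G\otimes\pi$. Derivatives are taken in $\theta$, the symbol $|\cdot|$ stands for the Euclidean or the operator norm, and $1/\infty=0$. The envelopes of the weights and of the score are
\[
K(x,y)=\sup_{\theta\in U}w_\theta(x,y),\qquad
S(x,y)=\sup_{\theta\in U}\max\big\{|\nabla\log p(y|x,\theta)|,\,|\nabla^2\log p(y|x,\theta)|^{1/2}\big\}.
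\]
As in \cite{MNR}, let $\Psi(y|x)=\nabla w_{\tht}(x,y)$ and $\bar\Psi(y)=\int\Psi(y|x)G(dx)$. The two samples enter the estimator through
\[
\xi_n=\nabla\lan(\tht),\qquad \zeta_m=\frac1m\sum_{k=1}^m\bar\Psi(Y^k).
\]

We say that the chain is \emph{mixing of order} $\gamma\in[1,\infty)$ if
\[
\beta(k):=\int\|P^k(y,\cdot)-\pi\|_{\rm TV}\,\pi(dy)=O(k^{-\gamma}).
\]
It is \emph{mixing of order $\infty$} if it is mixing of every finite order and, for some constant $c$, its stationary version satisfies
\begin{equation}\label{eq:var}
\VAR\sum_{k=1}^m\phi(Y^k)\leq cm\int\phi^2d\pi\qquad\text{for all }m\geq1,\ \phi\in L^2(\pi).
\end{equation}
Geometrically ergodic chains are mixing of every finite order \cite{NT}. If they are also reversible, they have a spectral gap \cite{RR} and hence are mixing of order $\infty$.

\begin{thm}\label{thm:main}
Assume the following.
\begin{enumerate}
\item The chain is mixing of order $\gamma\in[1,\infty]$, and $\nu\ll\pi$.
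\item For all $x,y$ the function $p(y|x,\cdot)$ is twice continuously differentiable on $U$. For $G$-almost all $x$, both derivatives of $\int p(y|x,\theta)dy$ can be taken under the integral.
\item The vector $\nabla\log p(Y|X,\tht)$ has mean zero and a finite covariance matrix $V$. The matrices $D(\theta)=\Ex\nabla^2\log p(Y|X,\theta)$ exist on $U$, the matrix $D=D(\tht)$ is negative definite, and $\sup_{\theta\in U}|\nabla^2\lan(\theta)-D(\theta)|\topr0$.
\item At least one of the following two conditions holds.
\begin{enumerate}
\item The densities $p$ are positive, $S\in L^q(\mu)$ for some $q\in(4,\infty]$, and $K\in L^{b_\star}(\mu)$ with $b_\star$ given by \eqref{eq:bstar}.
\item We have $\gamma=\infty$, $\Psi\in L^2(\mu)$ and
\[
\sup_{x\in\mX}\Big(|Z_m(x,\tht)-1|+|\nabla Z_m(x,\tht)|+\sup_{\theta\in U}|\nabla^2Z_m(x,\theta)|\Big)\topr0.
\]
\end{enumerate}
\end{enumerate}
Then the following statements hold as $n,m\to\infty$ at arbitrary rates.
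\begin{enumerate}
\item[(i)] There is a ball $U_0$ centred at $\tht$ in which, with probability tending to one, $\lanm$ has exactly one stationary point $\thnm$. This point maximizes $\lanm$ over $U_0$, and $\thnm\topr\tht$. With probability tending to one it is also the unique maximizer over $\Theta$ if $\log f$ is affine in $\theta$, and over $U$ if $\Ex\log p(Y|X,\theta)$ is finite on $U$ and has no maximizer there other than $\tht$.
\item[(ii)] The estimator has the expansion
\begin{equation}\label{eq:exp}
-D(\thnm-\tht)=\xi_n-\zeta_m+\op\big(n^{-1/2}+m^{-1/2}+|\zeta_m|\big).
\end{equation}
\item[(iii)] If $V$ is positive definite, then for every positive definite matrix $W$ the convergence
\begin{equation}\label{eq:clt}
\Big(\frac Vn+\frac Wm\Big)^{-1/2}D(\thnm-\tht)\tod\mN(0,I),\qquad n,m\to\infty,
\end{equation}
is equivalent to $\sqrt m\,\zeta_m\tod\mN(0,W)$.
\end{enumerate}
\end{thm}

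\begin{rem}\label{rem:start}
Under Assumption 4(a), the condition $\nu\ll\pi$ can be replaced by the following: $\|\nu P^k-\pi\|_{\rm TV}\to0$, and $K(\cdot,y)\in L^{b_\star}(G)$ and $S(\cdot,y)\in L^q(G)$ for every $y$. This covers Harris ergodic chains started at a fixed point.
\end{rem}

The CLT for $\zeta_m$ holds if the chain is reversible and geometrically ergodic and $\bar\Psi\in L^2(\pi)$ \cite{RR}. It also holds if $1<\gamma<\infty$ and $\bar\Psi\in L^r(\pi)$ for some $r>2\gamma/(\gamma-1)$ \cite[Chapter 4]{Rio}. In both cases $W$ is the sum of the stationary autocovariance matrices of $\bar\Psi(Y^k)$ over all integer lags.

The hypotheses of \cite[Theorem 3.2]{MNR} imply Assumptions 1--3 and 4(b), as well as the CLT for $\zeta_m$. By (i), any consistent maximizer equals $\thnm$ with probability tending to one. Hence that theorem is a special case of ours. (Positive definiteness of $V$ and $W$ is not listed in \cite{MNR}, but it is used there when the remainders are normalized.)

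The main content of Theorem \ref{thm:main} is case 4(a). It involves no supremum over covariates, and $\Psi$ need not be square integrable. For $\gamma=\infty$ we have $b_\star=3q/(2q-2)<2$. If, in addition, the score is bounded, then $b_\star=3/2$. If $S$ has all moments and the chain is geometrically ergodic, reversible or not, then any moment of $K$ of order greater than $3/2$ suffices.

The next theorem shows that $b_\star$ cannot be lowered for any of the admissible values of $q$ and $\gamma$. It also describes what happens with fewer moments.

\begin{thm}\label{thm:sharp}
Let $\alpha\in(0,1/2]$, $q\in(2+1/\alpha,\infty]$, $\gamma\in[1,\infty]$ and
\begin{equation}\label{eq:b}
b=1+\Big(1+\frac1\gamma\Big)\frac{\alpha+1/q}{1-1/q},
\end{equation}
so that $b=b_\star$ for $\alpha=1/2$.
\begin{enumerate}
\item[(i)] Suppose that Assumptions 1--3 hold, $p>0$, $S\in L^q(\mu)$ and $K\in L^b(\mu)$. Then Theorem \ref{thm:main}(i) holds, and \eqref{eq:exp} holds with $m^{-\alpha}$ in place of $m^{-1/2}$.
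\item[(ii)] There exist a correctly specified one-parameter exponential family and a stationary reversible chain, which is i.i.d.\ if $\gamma=\infty$, with the following properties. Assumptions 1--3 hold, $p>0$, $S\in L^q(\mu)$, and $K\in L^r(\mu)$ for every $r<b$. Moreover, $\Psi$ is bounded, $V>0$, and $\sqrt m\,\zeta_m\tod\mN(0,W)$ with $W>0$. The estimator is consistent, but
\[
m^{\alpha}|\thnm-\tht|\topr\infty\qquad\text{as }m\to\infty,\ n\geq m.
\]
\end{enumerate}
\end{thm}

For $\alpha=1/2$, part (ii) contradicts \eqref{eq:clt}. With $\gamma=\infty$ it also shows that the uniform convergence assumption of \cite{MNR} cannot simply be deleted, since all other assumptions of that paper are met. Optimality refers here to the class of models with the given moments, and a particular model may need less. We do not determine the threshold for $q\leq4$ or $\gamma<1$.

\begin{exam}
Gaussian regression is a test case in which every condition can be computed. Let $X\sim\mN(0,1)$ and $f(y|x,\theta)=\exp(\theta xy-y^2/2)$, and let the model be correct with $\tht\neq0$. Take a reversible geometrically ergodic chain with $\pi=\mN(0,\sigma^2)$ and $\nu\ll\pi$. Since $Z_m(x,\tht)\to0$ as $|x|\to\infty$, the uniform condition of \cite{MNR} fails for every $\sigma$.

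The function $h\bar\Psi$ is the derivative at $\tht$ of the density of $\mN(0,1+\theta^2)$. Therefore $\bar\Psi\in L^2(\pi)$ if and only if
\begin{equation}\label{eq:gauss}
\sigma^2>(1+\tht^2)/2.
\end{equation}
The integral $\int w_\theta^r\,d\mu$ is proportional to the integral over $\Rl^2$ of
\[
\exp\Big\{-\tfrac12\big[r(y-\theta x)^2+x^2-(r-1)y^2/\sigma^2\big]\Big\}.
\]
The quadratic form in brackets is positive definite if and only if $\sigma^2>(r-1)(1/r+\theta^2)$. For $r=3/2$ and $\theta=\tht$ this reads $\sigma^2>1/3+\tht^2/2$, which follows from \eqref{eq:gauss}. By continuity, the form is uniformly positive definite for some $r>3/2$ and all $\theta$ in a small $U$, so $K\in L^r(\mu)$. The envelope $S$ has all moments, and $V=-D=1$.

Hence \eqref{eq:clt} holds in the whole range \eqref{eq:gauss}, that is, whenever $\bar\Psi$ has a finite variance. In the part of this range where $\sigma^2\leq1/2+\tht^2$, neither $w_{\tht}$ nor $\Psi$ belongs to $L^2(\mu)$.
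\end{exam}

\begin{exam}
In the autologistic model, $\mY$ is a finite set of binary vectors and $f(y|x,\theta)=\exp(\theta^{T}T(x,y))$ with $|T(x,y)|\leq c(1+|x|)$. It is treated in \cite{MNR} for compact $\mX$. Here $K$ is bounded and $S\leq2c(1+|x|)$, so Assumption 4(a) holds as soon as $\Ex|X|^q<\infty$ for some $q>4$. If $\tht$ exists and $D$ is nonsingular, Assumption 3 follows from the uniform law of large numbers. Every irreducible aperiodic sampler with stationary density $h$ is allowed, including the systematic scan Gibbs sampler, which is in general not reversible.
\end{exam}

Theorem \ref{thm:main} and Theorem \ref{thm:sharp}(i) also hold for the models of Section \ref{sec:missing}. One replaces $\log p(Y|X,\theta)$ by $\log f(X|\theta)$ in the definitions of $\tht$ and $\lan$, in Assumption 3 and in part (i), and changes the sign of $\zeta_m$ in \eqref{eq:exp}. The statement about affine $\log f$ must be omitted, as it is the only one whose proof uses the sign of $r_n^m$. Even for independent simulations, this gives the conclusion of \cite[Theorem 2.3]{SG} with no Donsker or Glivenko--Cantelli condition on classes indexed by the observation.

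\section{Proofs}\label{sec:proofs}

We write $\|\cdot\|_r$ for the norm of $L^r(G)$, so that $\|A_mF\|_r$ is a random variable depending on the chain only. We put $r'=r/(r-1)$ and
\[
\kappa=(1+1/\gamma)^{-1}\in[1/2,1].
\]
The letter $c$ denotes positive constants that may change from line to line. When $\theta$ is omitted from $Z_m$ or $w$, it equals $\tht$. Let
\[
Q_m(x)=\sup_{\theta\in U}\left(\frac{|\nabla^2Z_m(x,\theta)|}{Z_m(x,\theta)}+\frac{|\nabla Z_m(x,\theta)|^2}{Z_m(x,\theta)^2}\right),\qquad
\Gamma_m=\int\nabla\log Z_m(x)\,G(dx).
\]
We set $Q_m(x)=\infty$ if $Z_m(x,\cdot)$ has a zero in $U$, and $\Gamma_m=0$ if $\|Q_m\|_1=\infty$.

The proofs rest on three lemmas. The first one reduces the problem to statements about the chain alone.

\begin{lem}\label{lem:red}
If Assumptions 2 and 3 hold and $\|Q_m\|_1\topr0$, then Theorem \ref{thm:main}(i) holds and
\[
-D(\thnm-\tht)=\xi_n-\Gamma_m+\op\big(n^{-1/2}+|\Gamma_m|\big).
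\]
\end{lem}

The second is a Marcinkiewicz--Zygmund law in $L^r(G)$. Strong laws of this type for dependent sequences are known, see \cite{Rio,DM}. We include a proof of the weak version that we need.

\begin{lem}\label{lem:mz}
Let the chain be stationary and mixing of order $\gamma$. Let $1<r<\infty$ and $\kappa/r'<1/2$. If $F\in L^r(\mu)$ and $\int F(x,y)\pi(dy)=0$ for $G$-almost all $x$, then
$\|A_mF\|_r=\op(m^{-\kappa/r'})$.
\end{lem}

The third bounds the set of covariates at which the simulated integral is much too small for some value of the parameter.

\begin{lem}\label{lem:low}
Let the chain be stationary and mixing of order $\gamma$. Suppose that Assumption 2 holds, $p>0$, $K\in L^b(\mu)$ for some $b>1$, and $KS\in L^1(\mu)$. If $0<\lambda_0<\min\{1,\kappa(b-1)\}$, then
\[
G\Big\{x:\inf_{\theta\in U}Z_m(x,\theta)<1/16\Big\}=\Op(m^{-\lambda_0}).
\]
\end{lem}

We derive the theorems first and prove the lemmas afterwards.

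\begin{proof}[Proof of Theorem \ref{thm:main}, Remark \ref{rem:start} and Theorem \ref{thm:sharp}(i)]
By Lemma \ref{lem:red}, consistency and the expansions follow from
\begin{equation}\label{eq:A}
\|Q_m\|_1\topr0
\end{equation}
and $\Gamma_m-\zeta_m=\op(m^{-\alpha})$, where $\alpha=1/2$ in Theorem \ref{thm:main}. Since $\zeta_m=\int\nabla Z_m\,dG$, the latter relation is implied by \eqref{eq:A} and
\begin{equation}\label{eq:B}
R_m:=\int|\nabla Z_m|\,\Big|\frac1{Z_m}-1\Big|\,dG=\op(m^{-\alpha}).
\end{equation}
In Steps 1--4 we prove \eqref{eq:A} and \eqref{eq:B} under the hypotheses of Theorem \ref{thm:sharp}(i), which include case 4(a). In Steps 1--3 the chain is stationary.

\medskip\noindent\emph{Step 1: exponents.} Put
\begin{equation}\label{eq:lambda}
\lambda=\kappa(b-1),\qquad\text{so that}\qquad \lambda(1-1/q)-1/q=\alpha.
\end{equation}
The conditions $\alpha\leq1/2$ and $q>2+1/\alpha$ give
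\begin{equation}\label{eq:range}
2/(q-2)<\lambda<1.
\end{equation}
As $b\geq1+\lambda$, it follows that $1/b+2/q<1$. Define $a\in(1,b]$ by $1/a=1/b+1/q$. By H\"older's inequality, $KS\in L^a(\mu)$ and $KS^2\in L^1(\mu)$. Furthermore,
\[
\kappa/a'\leq\kappa/b'=\lambda/b\leq\lambda/(1+\lambda)<1/2.
\]
We may therefore apply Lemma \ref{lem:mz} to $w-1$ and to the coordinates of $\Psi$, which are centred by Assumption 2 and bounded by $KS$. This gives
\begin{equation}\label{eq:rates}
\|Z_m-1\|_b=\op(m^{-\lambda/b}),\qquad\|\nabla Z_m\|_a=\op(m^{-\kappa/a'}).
\end{equation}

Let $S_m(x)=\max_{k\leq m}S(x,Y^k)$. For $\theta\in U$ we have $|\nabla w_\theta|\leq w_\theta S$ and $|\nabla^2w_\theta|\leq2w_\theta S^2$. Hence
\begin{equation}\label{eq:max}
|\nabla Z_m|/Z_m\leq S_m,\qquad Q_m\leq3S_m^2,\qquad\|S_m\|_q=\Op(m^{1/q}).
\end{equation}
For finite $q$ the last relation follows from $S_m^q\leq\sum_{k\le m}S(\cdot,Y^k)^q$, and for $q=\infty$ from Fubini's theorem.

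\medskip\noindent\emph{Step 2: proof of \eqref{eq:A}.} Let $B_m=\{x:\inf_{\theta\in U}Z_m(x,\theta)<1/32\}$. By \eqref{eq:range} we can choose $\lambda_0\in(2/(q-2),\lambda)$. Lemma \ref{lem:low} and \eqref{eq:max} yield
\[
\int_{B_m}Q_m\,dG\leq3\|S_m\|_q^2\,G(B_m)^{1-2/q}=\Op\big(m^{2/q-\lambda_0(1-2/q)}\big)=\op(1).
\]

To treat the complement of $B_m$, put $d_{j,m}(x)=\sup_{\theta\in U}|\nabla^jZ_m(x,\theta)|$ for $j=1,2$, and $J(x)=\int(KS^2)(x,y)\pi(dy)$. We claim that
\begin{equation}\label{eq:erg}
\|d_{1,m}\|_1+\|d_{2,m}\|_1+\|A_m(KS^2)-J\|_1\topr0.
\end{equation}
For almost every $x$, the functions $\nabla^jw_\theta(x,\cdot)$ are centred, continuous in $\theta$, and dominated by the $\pi$-integrable function $2K(1+S^2)(x,\cdot)$. Let $\omega_\delta(x,y)$ be the modulus of continuity of $\theta\mapsto\nabla^jw_\theta(x,y)$, and let $U_\delta$ be a finite $\delta$-net of $U$. Then
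\[
\Ex d_{j,m}(x)\leq\sum_{\theta\in U_\delta}\Ex|\nabla^jZ_m(x,\theta)|+\int\omega_\delta(x,y)\pi(dy).
\]
The sum tends to zero by the $L^1$ ergodic theorem, and the integral tends to zero with $\delta$. Thus $\Ex d_{j,m}(x)\to0$. The ergodic theorem also gives $\Ex|A_m(KS^2)(x)-J(x)|\to0$. All these expectations are bounded by the $G$-integrable function $2\int K(1+S^2)d\pi$, so \eqref{eq:erg} follows by dominated convergence.

The Cauchy--Schwarz inequality gives $|\nabla Z_m(x,\theta)|^2\leq Z_m(x,\theta)A_m(KS^2)(x)$. Consequently, outside $B_m$ and for every $t>0$,
\begin{align*}
Q_m&\leq32\,d_{2,m}+32^2\min\{d_{1,m}^2,A_m(KS^2)\}\\
&\leq32\,d_{2,m}+32^2\big(|A_m(KS^2)-J|+\sqrt t\,d_{1,m}+J\ind\{J>t\}\big).
\end{align*}
Integrate, use \eqref{eq:erg}, and then let $t\to\infty$. This proves \eqref{eq:A}.

\medskip\noindent\emph{Step 3: proof of \eqref{eq:B}.} If $Z_m\geq1/2$, then $|1/Z_m-1|\leq2(1\wedge|Z_m-1|)$. If $Z_m<1/2$, the integrand in \eqref{eq:B} is at most $|\nabla Z_m|/Z_m\leq S_m$. By H\"older's inequality,
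\begin{equation}\label{eq:split}
R_m\leq2\|\nabla Z_m\|_a\,\big\|1\wedge|Z_m-1|\big\|_{a'}+\|S_m\|_q\,G\{Z_m<1/2\}^{1-1/q}.
\end{equation}
From \eqref{eq:rates} we get $G\{Z_m<1/2\}\leq2^b\|Z_m-1\|_b^b=\op(m^{-\lambda})$. By \eqref{eq:lambda} and \eqref{eq:max}, the second term of \eqref{eq:split} is $\op(m^{-\alpha})$.

For the first term we distinguish two cases. If $b\leq a'$, then $\|1\wedge|Z_m-1|\|_{a'}\leq\|Z_m-1\|_b^{b/a'}$. The term is then $\op(m^{-(\kappa+\lambda)/a'})$, and since $\kappa+\lambda=\kappa b$,
\[
\frac{\kappa+\lambda}{a'}=\kappa b\Big(1-\frac1b-\frac1q\Big)=\lambda-\frac{\kappa+\lambda}q\geq\lambda-\frac{1+\lambda}q=\alpha.
\]
If $b>a'$, then $\|1\wedge|Z_m-1|\|_{a'}\leq\|Z_m-1\|_b$. The term is then $\op(m^{-\kappa/a'-\kappa/b'})$, and $\kappa/a'+\kappa/b'>\kappa\geq1/2\geq\alpha$. This proves \eqref{eq:B}.

\medskip\noindent\emph{Step 4: the initial distribution.} If $\nu\ll\pi$, the law of the whole trajectory is absolutely continuous with respect to the stationary law. All $\op$ and $\Op$ statements therefore remain true.

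In the setting of Remark \ref{rem:start}, convergence in total variation allows us to couple the chain with a stationary one so that they agree from an almost surely finite time on \cite{Gold}. For each $y$, the functions $K$, $S$, $KS$ and $KS^2$ of the variable $x$ belong to $L^b(G)$, $L^q(G)$, $L^a(G)$ and $L^1(G)$, respectively. Passing from one chain to the other thus changes the norms in \eqref{eq:rates} and \eqref{eq:erg} by $\Op(1/m)$, and $\|S_m\|_q$ by $\Op(1)$. It changes $\inf_{U}Z_m$ by a function of $L^1(G)$ norm $\Op(1/m)$, hence by more than $1/32$ only on a set of measure $\Op(1/m)$. So $G(B_m)=\Op(m^{-\lambda_0})$ still holds, and Steps 2 and 3 apply.

\medskip\noindent\emph{Step 5: case 4(b).} By Taylor's formula, $Z_m-1$, $\nabla Z_m$ and $\nabla^2Z_m$ tend to zero in probability uniformly on $\mX\times U$. This implies \eqref{eq:A}. By \eqref{eq:var} and $\nu\ll\pi$ we have $\|\nabla Z_m\|_2=\Op(m^{-1/2})$. Hence $R_m\leq\|\nabla Z_m\|_2\sup_x|1/Z_m(x)-1|=\op(m^{-1/2})$.

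\medskip\noindent\emph{Step 6: part (iii).} Suppose that $\sqrt m\,\zeta_m\tod\mN(0,W)$, and put $\Sigma=V/n+W/m$. The smallest eigenvalue of $\Sigma$ is at least $c(1/n+1/m)$. By \eqref{eq:exp}, the left-hand side of \eqref{eq:clt} equals
\[
-H_1\sqrt n\,\xi_n+H_2\sqrt m\,\zeta_m+\op(1),\qquad H_1=(n\Sigma)^{-1/2},\quad H_2=(m\Sigma)^{-1/2}.
\]
The matrices $H_1,H_2$ are bounded and satisfy $H_1VH_1+H_2WH_2=I$. The vectors $\xi_n$ and $\zeta_m$ are independent, and $\sqrt n\,\xi_n\tod\mN(0,V)$. Along any subsequence on which $H_1$ and $H_2$ converge, the limit is therefore $\mN(0,I)$. This proves \eqref{eq:clt}.

Conversely, assume \eqref{eq:clt} and take $n=m^2$. Then $\sqrt m\,D(\thnm-\tht)\tod\mN(0,W)$. By \eqref{eq:exp}, this vector equals $\sqrt m\,\zeta_m+\op(1+\sqrt m|\zeta_m|)$. Hence $\sqrt m\,\zeta_m$ is bounded in probability and has the same limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
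The example is designed so that the second term of \eqref{eq:split} is of the right order. For the covariate $j$, nearly all the probability lies on an event that the chain is unlikely to visit within $2^j$ steps. Until it does, the simulated score is determined by another event, which has a negligible probability under the model.

\medskip\noindent\emph{The chain.} Let $\lambda$ be as in \eqref{eq:lambda}. For $j\geq1$ put
\[
\varepsilon_j=j^{-2}2^{-\kappa j},\qquad\eta_j=j2^{-j},\qquad\rho_j=2^{-(1-\kappa)j}.
\]
Let $\mY$ be the set of binary sequences $y=(y_0,u_1,v_1,u_2,v_2,\ldots)$ with finitely many ones. It is countable, so we may identify it with the integers and use the counting measure. Under $\pi$ the coordinates $y_0,u_j,v_j$ are independent Bernoulli variables with means $1/2,\varepsilon_j,\eta_j$. Since $\sum_j(\varepsilon_j+\eta_j)<\infty$, this defines a positive probability function $h$ on $\mY$.

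Start the chain from $\pi$. At each step, independently, redraw $y_0$ and all $v_j$ from their marginals, and redraw $u_j$ from its marginal with probability $\rho_j$. The chain is a product of reversible chains, so it is reversible. It is i.i.d.\ if $\gamma=\infty$. For finite $\gamma$ we have $\rho_j^\gamma=2^{-\kappa j}$, and subadditivity of total variation over coordinates gives
\[
\beta(k)\leq\sum_j2\varepsilon_j(1-\rho_j)^k\leq ck^{-\gamma}\sum_j\varepsilon_j\rho_j^{-\gamma}=ck^{-\gamma}\sum_jj^{-2}.
\]
Thus Assumption 1 holds.

\medskip\noindent\emph{The model.} Let $\mX=\{0,1,2,\ldots\}$ and $g_j=G\{j\}$. Put $g_0=1/2$ and, for $j\geq1$,
\[
g_j=c_0j^32^{-\lambda j},\qquad s_j=\big(j^{-6}2^{(1+\lambda)j}\big)^{1/q},\qquad t_j=\varepsilon_j4^{-j}e^{-3s_j},
\]
where $c_0$ makes $G$ a probability measure. Define $f(y|0,\theta)=h(y)e^{\theta y_0}$ and
\[
f(y|j,\theta)=h(y)\times
\begin{cases}
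1,&u_j=1,\\
t_je^{\theta s_j},&u_j=0,\ v_j=1,\\
t_j^2,&u_j=v_j=0.
\end{cases}
\]
This is an exponential family, with statistic $T(j,y)=s_j(1-u_j)v_j$ for $j\geq1$. The data are drawn from it with $\tht=0$, and $U=[-1,1]$.

For $x=0$ the functions $K$, $S$ and $\Psi$ are bounded. For $j\geq1$ we have $C(j,\theta)\geq\varepsilon_j$. Hence $K(j,y)\leq1/\varepsilon_j$ for all $y$, and $K(j,y)\leq4^{-j}e^{-2s_j}$ if $u_j=0$. In particular, $KT\leq4^{-j}$ and $KT^2\leq4^{-j}$. The first two derivatives of $\log C$ are the mean and the variance of $T$, so on $U$
\begin{equation}\label{eq:logC}
0\leq\nabla\log C(j,\theta)\leq4^{-j},\qquad0\leq\nabla^2\log C(j,\theta)\leq4^{-j}.
\end{equation}
It follows that
\begin{equation}\label{eq:SPsi}
S(j,y)\leq1+s_jv_j,\qquad|\Psi(y|j)|\leq4^{-j}\big(1+w(j,y)\big)\leq c.
\end{equation}
For finite $q$ we have $g_j\eta_js_j^q=c_0j^{-2}$, and for $q=\infty$ we have $s_j=1$. In both cases $S\in L^q(\mu)$. If $1\le r<b$, then $\kappa(r-1)<\lambda$, so
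\[
\int K^rd\mu\leq c+\sum_{j\geq1}g_j\varepsilon_j^{1-r}<\infty.
\]
Assumption 2 holds because $T(j,\cdot)$ is bounded for each $j$. The function $\nabla^2\log p=-\nabla^2\log C$ is bounded and continuous in $\theta$, and $V=-D\geq1/8$. Hence Assumption 3 holds too.

\medskip\noindent\emph{The linear term.} A function of $(u_j,v_j)$ has autocorrelation at most $(1-\rho_j)^k$ at lag $k$. Also, $\int w(j,\cdot)^2d\pi\leq1/\varepsilon_j$ and $\varepsilon_j\rho_j=j^{-2}2^{-j}$. Together with \eqref{eq:SPsi}, this gives
\begin{equation}\label{eq:unif}
\Ex|\nabla Z_m(j)|^2+16^{-j}\,\Ex|Z_m(j)-1|^2\leq\frac{c\,16^{-j}}{m\varepsilon_j\rho_j}\leq\frac cm
\end{equation}
uniformly in $j\geq1$. The final bound also holds for $j=0$, where $Z_m(0)=1$.

The summands of $\sqrt m\,\zeta_m=\sum_jg_j\sqrt m\,\nabla Z_m(j)$ are independent, and each satisfies the CLT for finite Markov chains. By \eqref{eq:unif}, the tails of the series are small in $L^2$ uniformly in $m$. Therefore $\sqrt m\,\zeta_m\tod\mN(0,W)$, where $W\geq g_0^2/4$.

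\medskip\noindent\emph{The bias.} For $j\geq1$,
\begin{equation}\label{eq:ratio}
\nabla\log Z_m(j)=\frac{A_m(wT)(j)}{Z_m(j)}-\nabla\log C(j,0)\geq-4^{-j}.
\end{equation}
Considering the cases $Z_m(j)\geq1/2$ and $Z_m(j)<1/2$ separately, we obtain for all $j\geq0$
\[
\nabla\log Z_m(j)\geq-2|\nabla Z_m(j)|-2\cdot4^{-j}|Z_m(j)-1|.
\]
By \eqref{eq:unif}, the negative terms of $\Gamma_m=\sum_jg_j\nabla\log Z_m(j)$ add up to $\Op(m^{-1/2})$.

Now let $j$ be the integer with $2^{j-1}<m\leq2^j$. The probability that $u_j=1$ at some time $k\leq m$ is at most $\varepsilon_j+m\rho_j\varepsilon_j\leq2j^{-2}$. The probability that $v_j=0$ at all these times is at most $e^{-m\eta_j}\leq e^{-j/2}$. If neither event occurs, the ratio in \eqref{eq:ratio} is at least $s_j/(1+mt_j)\geq s_j/2$. By \eqref{eq:lambda}, $g_js_j=c_0j^{3-6/q}2^{-\alpha j}$. As $q>4$ and $\alpha\leq1/2$, with probability tending to one
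\[
m^\alpha\Gamma_m\geq m^\alpha g_j(s_j/2-4^{-j})-\Op(1)\geq cj^{3/2}-\Op(1).
\]
Thus $m^\alpha\Gamma_m\topr\infty$.

The hypotheses of part (i) hold with any slightly smaller value of $\alpha$, so \eqref{eq:A} is true. Lemma \ref{lem:red} shows that $\thnm$ is consistent and that $|D\thnm|\geq|\Gamma_m|/2-\Op(n^{-1/2})$ with probability tending to one. For $n\geq m$ this gives the assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:red}]
We have $\sup_U|\nabla^2\log Z_m(x,\theta)|\leq Q_m(x)$ and $|\nabla\log Z_m(x)|^2\leq Q_m(x)$. Given the chain, the $X_i$ are i.i.d.\ with law $G$. Hence, when $\|Q_m\|_1<\infty$, the conditional expectations of
\[
\sup_{\theta\in U}|\nabla^2r_n^m(\theta)|\qquad\text{and}\qquad n\,|\nabla r_n^m(\tht)-\Gamma_m|^2
\]
are at most $\|Q_m\|_1$, and so is $|\Gamma_m|^2$. The conditional Markov inequality and Assumption 3 give
\begin{equation}\label{eq:two}
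\sup_{\theta\in U}|\nabla^2\lanm(\theta)-D(\theta)|\topr0,\qquad
\nabla\lanm(\tht)=\xi_n-\Gamma_m+\op(n^{-1/2})=\op(1).
\end{equation}

The function $D(\cdot)$ is continuous, being a uniform limit in probability of continuous functions. So there are a closed ball $U_0\subset U$ with centre $\tht$ and radius $\delta$, and a number $c_1>0$, such that $\nabla^2\lanm\preceq-c_1I$ on $U_0$ with probability tending to one. If also $|\nabla\lanm(\tht)|<c_1\delta/2$, then $\lanm$ is smaller on the boundary of $U_0$ than at $\tht$. It then has a unique stationary point $\thnm$ in $U_0$, which is its maximizer there, and $|\thnm-\tht|\leq|\nabla\lanm(\tht)|/c_1\topr0$. Integrating the Hessian along the segment from $\tht$ to $\thnm$, we get
\[
\nabla\lanm(\tht)=-(D+\op(1))(\thnm-\tht).
\]
Together with \eqref{eq:two} and $\xi_n=\Op(n^{-1/2})$, this proves the expansion.

If $\log f$ is affine in $\theta$, then $\lanm$ is concave on $\Theta$, and a strict local maximizer is the unique global one. In general, \eqref{eq:two} and Taylor's formula show that $\lanm(\theta)-\lanm(\tht)$ converges in probability, uniformly on $U$, to a continuous function $\Lambda(\theta)$. The difference $\lan(\theta)-\lan(\tht)$ has the same limit. Under the last hypothesis in (i), the law of large numbers gives $\Lambda(\theta)=\Ex\log p(Y|X,\theta)-\Ex\log p(Y|X,\tht)$, and so $\sup_{U\setminus U_0}\Lambda<0$. Hence $\thnm$ is the unique maximizer over $U$ with probability tending to one.
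\end{proof}

The two remaining proofs use the following standard consequence of Berbee's coupling lemma, see \cite{Berbee} and \cite[Chapter 5]{Rio}. Divide $\{1,\ldots,m\}$ into $N=\lceil m/L\rceil$ consecutive blocks of length $L\leq m$, the last one possibly shorter. For a stationary chain there are variables $\tilde Y^1,\ldots,\tilde Y^m$ on an enlarged probability space such that each block has the same law as the corresponding block of the chain, the odd blocks are independent, the even blocks are independent, and
\begin{equation}\label{eq:berbee}
\Pb(\tilde Y^k\neq Y^k\text{ for some }k\leq m)\leq N\beta(L).
\end{equation}
A tilde marks quantities computed from these variables.

\begin{proof}[Proof of Lemma \ref{lem:mz}]
We first show that for all $\tau\geq1$ and $\epsilon>0$,
\begin{equation}\label{eq:tail}
\limsup_{m\to\infty}\Pb\big(m^{\kappa/r'}\|A_mF\|_r>\epsilon\big)\leq\frac c\tau+\frac{c\,\tau^{r-1}}{\epsilon^r}\int|F|^rd\mu,
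\end{equation}
where $c$ depends only on $r$ and the chain.

Let $\gamma=\infty$, so that $r<2$. The linear map $\phi\mapsto\sum_{k\leq m}(\phi(Y^k)-\int\phi\,d\pi)$ has norm at most $2m$ from $L^1(\pi)$ to $L^1(\Pb)$. By \eqref{eq:var}, it has norm at most $c\sqrt m$ from $L^2(\pi)$ to $L^2(\Pb)$. By the Riesz--Thorin theorem, its norm between the $L^r$ spaces is at most $cm^{1/r}$. Apply this to $F(x,\cdot)$ and integrate over $x$ to get $\Ex\|A_mF\|_r^r\leq cm^{1-r}\int|F|^rd\mu$. This implies \eqref{eq:tail}.

Let $\gamma<\infty$ and take $L=\lceil\tau m^{1-\kappa}\rceil$, with $m$ so large that $L\le m$. Since $(1-\kappa)(1+\gamma)=1$ and $N\leq2m/L$, we have
\[
N\beta(L)\leq c\tau^{-1-\gamma}\leq c/\tau,\qquad N\leq2L^\gamma.
\]
Fix $x$, let $\varphi$ be the $L^r(\pi)$ norm of $F(x,\cdot)$, and let $\chi_i$ be the sum of $F(x,\tilde Y^k)$ over the $i$th block. Then $\Ex\chi_i=0$ and $\Ex|\chi_i|^r\leq L^r\varphi^r$. We claim that
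\begin{equation}\label{eq:blocks}
\Ex\Big|\sum_{i=1}^N\chi_i\Big|^r\leq cNL^r\varphi^r.
\end{equation}
It suffices to treat the odd and the even blocks separately, so we may assume that the $\chi_i$ are independent. For $r\leq2$, \eqref{eq:blocks} follows from the von Bahr--Esseen inequality $\Ex|\sum\chi_i|^r\leq2\sum\Ex|\chi_i|^r$. For $r>2$ we use Rosenthal's inequality
\[
\Ex\Big|\sum\chi_i\Big|^r\leq c\sum\Ex|\chi_i|^r+c\Big(\sum\Ex\chi_i^2\Big)^{r/2}.
\]
By Davydov's inequality \cite[Chapter 1]{Rio}, the autocovariance of $F(x,Y^k)$ at lag $k$ is at most $c\beta(k)^{1-2/r}\varphi^2$ in absolute value. The condition $\kappa/r'<1/2$ is equivalent to $\gamma(1-2/r)<1$. Hence
\[
\sum\Ex\chi_i^2\leq cNL^{2-\gamma(1-2/r)}\varphi^2\leq cN^{2/r}L^2\varphi^2,
\]
where we used $N\leq2L^\gamma$. This proves \eqref{eq:blocks}. Integration over $x$ gives
\[
\Ex\|\tilde A_mF\|_r^r\leq c(L/m)^{r-1}\int|F|^rd\mu\leq c(\tau m^{-\kappa})^{r-1}\int|F|^rd\mu.
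\]
Markov's inequality and \eqref{eq:berbee} now yield \eqref{eq:tail}.

Inequality \eqref{eq:tail} implies the lemma with $\Op$ in place of $\op$. To improve this, let $F_t=F\ind\{|F|\leq t\}-\int F\ind\{|F|\leq t\}d\pi$, and choose $r_1>r$ with $\kappa/r_1'<1/2$. As $F_t$ is bounded and centred,
\[
\|A_mF_t\|_r\leq\|A_mF_t\|_{r_1}=\Op(m^{-\kappa/r_1'})=\op(m^{-\kappa/r'}).
\]
Apply \eqref{eq:tail} to $F-F_t$, which tends to zero in $L^r(\mu)$ as $t\to\infty$. Letting first $t\to\infty$ and then $\tau\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Put $\kappa_0=\lambda_0/(b-1)$, choose $\kappa_1\in(\kappa_0,\kappa)$, and let $t=m^{\kappa_0}$ and $L=\lceil m^{1-\kappa_1}\rceil$. Then
\[
N\beta(L)\leq cm^{1-(1+\gamma)(1-\kappa_1)}\to0,
\]
where for $\gamma=\infty$ we use a sufficiently large finite order instead. By \eqref{eq:berbee}, it is enough to prove the assertion for $\tilde Z_m$.

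Let $\mX_m=\{x:\int K(x,y)^b\pi(dy)\leq t^{b-1}/4\}$. Markov's inequality gives $G(\mX\setminus\mX_m)\leq cm^{-\lambda_0}$. For $x\in\mX_m$ and $\theta\in U$,
\[
\int(w_\theta(x,y)\wedge t)\,\pi(dy)\geq1-t^{1-b}\int K(x,y)^b\pi(dy)\geq3/4.
\]
For large $m$ the number $M$ of complete odd blocks is at least $m/(3L)$. The averages of $w_\theta(x,\tilde Y^k)\wedge t$ over these blocks are independent, lie in $[0,t]$ and have means at least $3/4$. By Chernoff's bound, their sum is at least $3M/8$ except with probability $\exp(-3M/(32t))$. Therefore
\[
\Pb\big(\tilde Z_m(x,\theta)<1/8\big)\leq\exp(-cm^{\kappa_1-\kappa_0}),\qquad x\in\mX_m,\ \theta\in U.
\]

Take a $(1/m)$-net of $U$ with $O(m^d)$ points. By the union bound and Fubini's theorem, the set of $x\in\mX_m$ for which $\tilde Z_m(x,\theta)<1/8$ at some point of the net has expected $G$-measure $o(1/m)$. The function $\tilde Z_m(x,\cdot)$ is Lipschitz on $U$ with constant $\tilde A_m(KS)(x)$. This constant exceeds $m/16$ on a set of expected $G$-measure at most $16m^{-1}\int KS\,d\mu$. For every $x\in\mX_m$ outside these two sets, $\inf_U\tilde Z_m(x,\theta)\geq1/16$. Since $\lambda_0<1$, the lemma follows.
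\end{proof}

\begin{thebibliography}{99}

\bibitem{Berbee} Berbee, H.C.P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112, Amsterdam.

\bibitem{Cappe} Capp\'e, O., Douc, R., Moulines, E. and Robert, C. (2002). On the convergence of the Monte Carlo maximum likelihood method for latent variable models. \emph{Scand. J. Statist.} 29, 615--635.

\bibitem{CDDM} Ch\'erief-Abdellatif, B.-E., Douc, R., Doucet, A. and Marival, H. (2025). On the asymptotics of importance weighted variational inference. arXiv:2501.08477.

\bibitem{DM} Dedecker, J. and Merlev\`ede, F. (2008). Convergence rates in the law of large numbers for Banach-valued dependent variables. \emph{Theory Probab. Appl.} 52, 416--438.

\bibitem{Del} Deligiannidis, G., Jacob, P.E., Khribch, E.M. and Wang, G. (2024). On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514.

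\bibitem{Geyer} Geyer, C.J. (1994). On the convergence of Monte Carlo maximum likelihood calculations. \emph{J. R. Statist. Soc. B} 56, 261--274.

\bibitem{GT} Geyer, C.J. and Thompson, E.A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. \emph{J. R. Statist. Soc. B} 54, 657--699.

\bibitem{Gold} Goldstein, S. (1979). Maximal coupling. \emph{Z. Wahrsch. Verw. Gebiete} 46, 193--204.

\bibitem{MNPR} Miasojedow, B., Niemiro, W., Palczewski, J. and Rejchel, W. (2016). Asymptotics of Monte Carlo maximum likelihood estimators. \emph{Probab. Math. Statist.} 36, 295--310.

\bibitem{MNR} Miasojedow, B., Niemiro, W. and Rejchel, W. (2018). Asymptotics of maximum likelihood estimators based on Markov chain Monte Carlo methods. arXiv:1808.02721. Published in \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57 (2021); we refer to the arXiv version.

\bibitem{NT} Nummelin, E. and Tuominen, P. (1982). Geometric ergodicity of Harris recurrent Markov chains with applications to renewal theory. \emph{Stochastic Process. Appl.} 12, 187--202.

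\bibitem{Rio} Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, Berlin.

\bibitem{RC} Riou-Durand, L. and Chopin, N. (2018). Noise contrastive estimation: asymptotics, comparison with MC-MLE. arXiv:1801.10381.

\bibitem{RR} Roberts, G.O. and Rosenthal, J.S. (1997). Geometric ergodicity and hybrid Markov chains. \emph{Electron. Comm. Probab.} 2, 13--25.

\bibitem{SG} Sung, Y.J. and Geyer, C.J. (2007). Monte Carlo likelihood inference for missing data models. \emph{Ann. Statist.} 35, 990--1011.

\bibitem{Wei} Wei, H., Lei, X., Han, Y. and Zhang, H. (2022). High-dimensional inference and FDR control for simulated Markov random fields. arXiv:2202.05612.

\end{thebibliography}

\end{document}
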